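# Sharing the Training: The Optimal Cost of Approximating the Shapley Value and Other Semi-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of probabilistic values are usually compared by their number of utility evaluations. For all commonly used values, $O(n/\epsilon^2)$ evaluations suffice. However, a typical evaluation trains on $\Theta(n)$ players, so the total work is still quadratic. We determine, up to constant factors, how much of this work can be shared for arbitrary bounded utilities. For the Shapley value, the usual Beta Shapley values and weighted Banzhaf values, the optimal training cost of reaching error $\epsilon$ is $\Theta(n^2/\epsilon^2)$ with retraining from scratch. It is $\Theta(n^2/(\epsilon^2\log^2 n))$ if single players can be inserted and deleted, and $\Theta(n\log n+n/\epsilon^2)$ if trained states can be merged. In particular, for any learner with mergeable sufficient statistics, all $n$ values can be approximated at the cost of $O(\log n+\epsilon^{-2})$ training runs, and one sample serves all semi-values with bounded density. By contrast, even perfect incremental learning and unlearning save only a factor of $\log^2 n$. The upper bounds are non-adaptive, and the lower bounds hold for all adaptive randomized estimators.

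## 1 Introduction

Probabilistic values (Weber, 1988), which include the Shapley value, are a standard tool in data valuation and feature attribution. The obstacle to using them is the cost of training a model on many coalitions of players.

Most of the theory measures this cost by the number of utility evaluations. For the Shapley value and fixed accuracy, Jia et al. (2019) obtained $O(n\log^2 n)$ evaluations. The one-sample-fits-all (OFA) framework of Li and Yu (2024) obtained $O(n\log n)$, for many values at once. Chen et al. (2025) removed the remaining logarithm for the Shapley value, and Li, Yu and Low (2026) proved the bound $O(\frac{n}{\epsilon^2}\log\frac1\delta)$ for all commonly used semi-values.

A linear number of evaluations still means processing order $n^2/\epsilon^2$ training examples. Many learners need not start afresh on each coalition. Some can be trained incrementally, a case that Jia et al. (2019, Table 1) already treat separately, and some support unlearning (Cao and Yang, 2015). Others can combine the states trained on two disjoint sets (Izbicki, 2013). To our knowledge, none of these abilities was known to give a subquadratic training cost for general bounded utilities.

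This work determines the optimal cost in each case.

- **Merging makes the cost nearly linear.** We give an estimator with $O(n\log n+n/\epsilon^2)$ merges and arithmetic operations, and $O(n/\epsilon^2)$ evaluations. One sample serves all semi-values with bounded density (Theorem 1).
- **Every probabilistic value benefits.** Up to a shift common to all players, the mean squared error bound of independent sampling is attained within a constant factor, for every sampling vector, with $O(\log n)$ merges per evaluation (Proposition 1).
- **Incremental training saves a factor of $\log^2 n$.** For the Shapley value, it suffices to read the usual random permutations through a discrete Hilbert transform (Propositions 2 and 3).
- **The rates are optimal.** We prove matching lower bounds in all three models (Theorem 2). In particular, no adaptive use of insertions and deletions improves on $n^2/(\epsilon^2\log^2 n)$.

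## 2 Preliminaries

The players are $[n]$ with $n\ge4$. A coalition $S$ has size $s$ and indicator vector $\mathbf 1_S$. The utility $U:2^{[n]}\to[-1,1]$ is arbitrary. A probabilistic value has the form
$$\phi_i=\sum_{S\subseteq[n]\setminus i}p_{s+1}[U(S\cup i)-U(S)],$$
where the numbers $m_s=\binom{n-1}{s-1}p_s$ are non-negative and sum to one. We set $m_0=m_{n+1}=0$. It is a semi-value if $p_s=\int w^{s-1}(1-w)^{n-s}\,d\mu(w)$ for a probability measure $\mu$ on $[0,1]$. We call $\mu$ *regular* if
$$\kappa(\mu):=\int (w(1-w))^{-3/4}\,d\mu(w)<\infty .$$
This covers the Shapley value (uniform $\mu$), Beta Shapley values with both parameters above $3/4$, and all weighted Banzhaf values (point masses in $(0,1)$).

An estimate $\hat{\boldsymbol\phi}$ is an $(\epsilon,\delta)$-approximation if $P(\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|\ge\epsilon)\le\delta$. All vector norms are Euclidean.

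**Definition 1 (Training cost).** An estimator holds opaque trained states of some coalitions, initially of $\emptyset$. It may evaluate $U(S)$ only if it holds $S$. It obtains new coalitions in one of three ways.

- **Scratch:** any $S$ can be built at cost $s$.
- **Update:** from a held $S$, either $S\cup i$ or $S\setminus i$ can be built at cost $1$.
- **Merge:** the singletons are also held initially. The union of two disjoint held coalitions, or the difference of two nested ones, can be built at cost $1$.

Held coalitions remain available. We write $W_{\rm scratch}$, $W_{\rm update}$ and $W_{\rm merge}$ for the least worst-case cost of an adaptive randomized estimator that achieves an $(\epsilon,1/3)$-approximation for every $U$.

In each model, one training run on all players costs about $n$. Evaluations and other computation are free in Definition 1, which strengthens the lower bounds. For the merge estimators we also count them, with arithmetic operations and random draws at unit cost. These estimators never use differences.

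**Two representations.** Let $F$ be the multilinear extension of $U$, and let $\mathbf g(w)=\nabla F(w\mathbf 1)$. A semi-value equals $\int\mathbf g\,d\mu$ (Owen, 1972). Let $\mathrm{Var}_w$ denote variance when each player is included independently with probability $w$. With $v=w(1-w)$, Parseval's identity in the $w$-biased Fourier basis reads
$$\sum_{d\ge1}V_d=\mathrm{Var}_w(U),\qquad V_d:=v^d\sum_{|A|=d}(\partial_AF(w\mathbf 1))^2. \tag{1}$$
Put $\sigma^2=\sup_w\mathrm{Var}_w(U)\le1$. Then $\|\mathbf g(w)\|^2=V_1/v\le\sigma^2/v$.

Next, let $\mathbb E_s$ denote the average over coalitions of size $s$. For $1\le s<n$, put $\psi_{s,i}=\mathbb E_s[U\mid i\in S]-\mathbb E_s[U\mid i\notin S]$. Equivalently,
$$\boldsymbol\psi_s=\frac{n^2}{s(n-s)}\,\mathbb E_s\Big[U(S)\Big(\mathbf 1_S-\frac sn\mathbf 1\Big)\Big]. \tag{2}$$
The two conditional means are $\mathbb E_sU+\frac{n-s}n\psi_{s,i}$ and $\mathbb E_sU-\frac sn\psi_{s,i}$. Hence every probabilistic value satisfies
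$$\boldsymbol\phi=c\mathbf 1+\sum_{s=1}^{n-1}a_s\boldsymbol\psi_s,\qquad a_s=\frac{(n-s)m_s+sm_{s+1}}n,\qquad c=\sum_{s=0}^n(m_s-m_{s+1})\mathbb E_sU. \tag{3}$$
If $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$, then $\Pi\boldsymbol\phi=\sum_sa_s\boldsymbol\psi_s$. For a semi-value, substituting the formula for $p_s$ gives
$$a_s=\frac{n-1}{n}\int P(1+\mathrm{Bin}(n-2,w)=s)\,d\mu(w). \tag{4}$$

## 3 Motivations

**Reusing Samples Versus Reusing Training.** OFA and its successors use each evaluation for every player, but they draw coalitions independently. Typical independent coalitions are at Hamming distance $\Theta(n)$, so updates do not help. Merges help little: polynomially many independent coalitions carry $\Theta(n)$ bits each, whereas a merge is described by $O(\log n)$ bits.

Permutation sampling (Castro et al., 2009) has the opposite defect. Each evaluation costs one insertion but informs only two players. For $U(S)=(-1)^s$, the variance per permutation is $\Theta(n)$, so the cost of mean squared error $\epsilon^2$ is again of order $n^2/\epsilon^2$.

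**Orthogonal Designs.** Consider the Banzhaf value. Take the rows of a Sylvester–Hadamard matrix as coalitions, after multiplying each column by a random sign. Every row is uniformly distributed, so the empirical correlations between $U$ and the columns are unbiased. By Bessel's inequality, their vector has norm at most $1$ for every $U$. A butterfly network builds all rows with $O(n\log n)$ merges. Averaging $O(\epsilon^{-2})$ copies is therefore already nearly linear. To reach the optimal rate for other values, we must cover all inclusion probabilities and share most of the butterfly between copies.

**Earlier Ideas.** Hadamard designs for main effects go back to Plackett and Burman (1946), and sampling on subspaces is central to Goldreich and Levin (1989). Zhou et al. (2026) and Uribarri and Matakos (2026) use orthogonal arrays for Shapley values. Their rules for exactness on games of interaction order four use order $n^2$ evaluations. Our allocation of samples to levels follows multilevel Monte Carlo (Giles, 2008), and our cyclic windows are those of Katona (1972). The lower bounds use a standard Gaussian prior argument, the determinant method of Morgenstern (1973), and a pointwise version of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

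| Model | Cost of the estimator of Li, Yu and Low (2026) | Optimal cost |
|---|---|---|
| Scratch | $O(n^2/\epsilon^2)$ | $\Theta(n^2/\epsilon^2)$ |
| Update | $O(n^2/\epsilon^2)$ | $\Theta(n^2/(\epsilon^2\log^2n))$ |
| Merge | $O(n^2/\epsilon^2)$ | $\Theta(n\log n+n/\epsilon^2)$ |

*Table 1: Training costs for commonly used semi-values and bounded utilities, in the range of Theorem 2.*

## 4 Main Results

### 4.1 A Nearly Linear One-For-All Estimator

Let $H_1=(1)$ and $H_{2M}=\begin{pmatrix}H_M&H_M\\H_M&-H_M\end{pmatrix}$. A *pool* on a block $B\subseteq[n]$ is a matrix $X\in\{\pm1\}^{M\times B}$ with $X^\top X=MI$, together with the held coalitions $P_t^\pm=\{i\in B:X_{ti}=\pm1\}$ for $t\in[M]$.

The estimator is organized as a forest. A node at level $k$ labels the players by $[4^k]$ and has a pool on each resulting block. It is responsible for the inclusion probabilities in $I_k$, where
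$$I_1=[\tfrac18,\tfrac78],\qquad I_k=\{w:\tfrac12 4^{-k}\le\min(w,1-w)<2\cdot4^{-k}\}\quad(k\ge2).$$

> **Algorithm 1.** The input is a regular reference measure $\nu$ and an integer $h\ge1$. Set $J=\min\{h,\lceil\log_2\log_2n\rceil\}$.
>
> 1. **Roots.** For $k=J,\dots,h$, create $2^{h-k}$ independent nodes at level $k$. Each gives every player $i$ an independent uniform label in $[4^k]$ and an independent uniform sign $\xi_i$. The pool on a block $B$ consists of the first $|B|$ columns of $H_M$, with the column of $i$ multiplied by $\xi_i$. At level $J$, all blocks use the least power of two $M\ge\max_B|B|$. At levels above $J$, empty blocks are ignored and each other block uses the least power of two $M\ge|B|$.
>
> 2. **Children.** For $k=J-1,\dots,1$, each node at level $k+1$ creates two children independently. A child multiplies each pool of its parent by an independent uniform sign. It then splits the parent's labels uniformly at random into an ordered list of $4^k$ ordered quadruples. The pools $X^1,\dots,X^4$ of a quadruple are combined into $(\mathbf h_1\otimes X^1,\dots,\mathbf h_4\otimes X^4)$, where $\mathbf h_1,\dots,\mathbf h_4$ are the columns of $H_4$.
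>
> 3. **Evaluations.** Each node at a level $k$ with $\nu(I_k)>0$ independently draws $w\sim\nu(\cdot\mid I_k)$. With $\alpha=4^{-k}$, it draws a set $G$ containing each player independently with probability $w'=(w-\alpha/2)/(1-\alpha)$. For a player $i$ in a block $B$ whose pool $X$ has $M$ rows, define
> $$Y_i=\frac1M\sum_{t=1}^MX_{ti}\big[U((G\setminus B)\cup P_t^+)-U((G\setminus B)\cup P_t^-)\big].$$
>
> **Aggregation.** For a target $\mu$ with density $f=d\mu/d\nu$, return
> $$\hat{\boldsymbol\phi}=\sum_{k=1}^h\frac{\nu(I_k)}{2^{h-k}}\sum_{\text{nodes at level }k}f(w)\,\mathbf Y .$$

**Theorem 1.** *In expectation, Algorithm 1 uses $O(2^hn)$ evaluations and $O(n\log n+2^hn)$ merges and other operations, including the aggregation for one target. For every semi-value with $d\mu/d\nu\le b$,*
$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|^2\le 64\,b^2\kappa(\nu)^2\sigma^2\,2^{-h}.$$

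Taking $\nu=\mu$ and $2^h\asymp\epsilon^{-2}$ gives the cost $O(n\log n+n/\epsilon^2)$ for any regular semi-value. If $\nu$ is uniform, the same sample gives this guarantee for each semi-value with bounded density. Adding atoms to $\nu$ also covers any fixed finite list of weighted Banzhaf values.

For a concrete running time, let $U(S)=\Phi(\sum_{i\in S}\mathbf z_i)$, where $\mathbf z_i\in\mathbb R^d$ and $\Phi$ is any bounded function computable in time $t_\Phi$. Algorithm 1 takes expected time
$$O\big(dn\log n+(d+t_\Phi)\,n/\epsilon^2\big),$$
compared with $O((dn+t_\Phi)\,n/\epsilon^2)$ for independent sampling. This form covers data valuation for ridge regression, naive Bayes and discriminant analysis under any bounded score. It also covers baseline feature attribution for networks with a dense first layer and bounded output. No smoothness of $\Phi$ is required.

### 4.2 All Probabilistic Values

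Rankings of players depend only on $\Pi\boldsymbol\phi$, and so do the datamodel differences in Li and Yu (2024, Theorem 2). For this part, one logarithmic factor suffices for every probabilistic value. Given a positive probability vector $\mathbf q$ on the sizes $1,\dots,n-1$, let
$$D(\mathbf m,\mathbf q)=\sum_{s=1}^{n-1}\frac n{q_s}\Big(\frac{m_s^2}s+\frac{m_{s+1}^2}{n-s}\Big).$$
This is the quantity governing OFA, in the indexing of Li, Yu and Low (2026). Their estimator with $T$ independent samples has mean squared error at most $nD(\mathbf m,\mathbf q)/T$.

**Proposition 1.** *For every $\mathbf q$ and $T>0$, there is a sampling scheme with at most $2T$ evaluations and $O(n+T\log n)$ merges in expectation that has the following property. For every probabilistic value, it gives an unbiased estimate of $\Pi\boldsymbol\phi$ with mean squared error at most $2nD(\mathbf m,\mathbf q)/T$.*

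### 4.3 Faster Incremental Estimators

Let $L_k=\sum_{l=1}^k(l-\frac12)^{-1}$, so that $L_k\ge\max(2,\log k)$. Draw a uniform permutation $\pi$, and let $y_s$ be the utility of its first $s$ players. In place of the marginal contribution $y_t-y_{t-1}$, assign to player $\pi(t)$ the number
$$Y_{\pi(t)}=\frac1{L_n}\sum_{s=0}^n\frac{y_s}{s-t+\frac12}+\sum_{s=t}^n\Big(1-\frac{L_s}{L_n}\Big)\frac{y_s}s-\sum_{s=0}^{t-1}\Big(1-\frac{L_{n-s}}{L_n}\Big)\frac{y_s}{n-s}. \tag{5}$$
Each evaluation still costs one insertion, and it now informs every player.

**Proposition 2.** *The vector in (5) is an unbiased estimate of the Shapley value, and $\|\mathbf Y\|\le9\sqrt{n+1}/L_n$ always.*

With deletions, the same saving extends to all regular semi-values.

**Proposition 3.** *For every regular $\mu$, there is an unbiased estimate $\mathbf Y$ of $\boldsymbol\phi$ that uses at most $4n$ updates and satisfies $\mathbb E\|\mathbf Y\|^2=O(n/\log^2n)$. The constant depends only on $\kappa(\mu)$.*

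### 4.4 The Optimal Training Cost

**Theorem 2.** *Fix a regular $\mu$ and $\gamma>0$. There are $\epsilon_0>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-\gamma}\le\epsilon\le\epsilon_0$,*
$$W_{\rm scratch}=\Theta\Big(\frac{n^2}{\epsilon^2}\Big),\qquad W_{\rm update}=\Theta\Big(\frac{n^2}{\epsilon^2\log^2n}\Big),\qquad W_{\rm merge}=\Theta\Big(n\log n+\frac n{\epsilon^2}\Big).$$
*The constants depend only on $\mu$ and $\gamma$.*

The update lower bound is the most delicate. The hard utility hides a small additive signal in Gaussian noise that has equal strength at each of about $\log n$ distance scales. We show that any connected family of $T$ coalitions, with $T$ polynomial in $n$, carries Fisher information of trace $O((n+T)\log^2n)$ about the signal. The bound holds for every such family, so adaptivity cannot avoid it.

## 5 Conclusion

The training cost of approximating a semi-value depends on how trained states can be reused. Insertions and deletions save a factor of order $\log^2n$ and no more, while merges reduce the cost to nearly linear with the same $O(n/\epsilon^2)$ evaluations.

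These are worst-case results for bounded utilities and opaque states, and particular learners may be easier. The incremental estimators evaluate $U$ after a constant fraction of the updates, so they are useful when evaluation is cheap. The standard median trick gives failure probability $\delta$ at a further factor of $O(\log\frac1\delta)$, which we do not claim to be optimal. We have not compared the estimators empirically.

## A Proof of Theorem 1

### A.1 Cost

By the recursion defining $H_M$, each signed row is the union of a signed row on the left half of the columns and a signed row on the right half. Unused columns count as empty coalitions. A root pool therefore takes at most $2M\log_2M$ merges.

A root above level $J$ has at most $2n$ rows in total. At level $J$, the variances of the block sizes sum to at most $n$, so $\mathbb E\max_B|B|\le n4^{-J}+\sqrt n$. Since $4^J\le4\log_2^2n$, its total number of rows satisfies
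$$\mathbb E[4^JM]\le2n+2\cdot4^J\sqrt n=O(n).$$
Always $M\le2n$. Thus each root costs $O(n\log n)$ in expectation, including sorting the labels. There are fewer than $2^{h-J+1}\le2\max(1,2^h/\log_2n)$ roots.

The matrices formed in Step 2 are pools because the columns of $H_4$ are orthogonal. A child has as many rows in total as its parent, and each signed row is a union of four held coalitions. So each child costs $O(n)$ in expectation.

In Step 3, build the sets $G\cap B$ and their prefix and suffix unions over the nonempty blocks. This gives all sets $G\setminus B$ with $O(n)$ merges. Each evaluation then needs one more merge. There are fewer than $2^h$ nodes, which proves the bounds on merges and evaluations.

The vectors $\mathbf Y$ are not formed explicitly. Row $t$ of a pool is $\mathbf 1_{P_t^+}-\mathbf 1_{P_t^-}$, so $\hat{\boldsymbol\phi}$ is a linear combination of indicators of held coalitions with known coefficients. Traverse the merges in reverse order, passing the coefficient of each union to its two parts. The final coefficients of the singletons form $\hat{\boldsymbol\phi}$. This takes $O(1)$ operations per merge.

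### A.2 A Single Node

Fix a node at level $k$ and condition on its $w\in I_k$ throughout this subsection. Write $K=4^k=1/\alpha$ and $\mathbf g=\mathbf g(w)$. Note that $v\ge\frac\alpha2(1-\frac\alpha2)\ge\frac{7\alpha}{16}$. The labels of the players at this node are independent and uniform.

Identify $x\in\{\pm1\}^B$ with its set of positive coordinates, and put $\chi_A(x)=\prod_{i\in A}x_i$. Let $\langle\cdot\rangle_B$ be the average over the $2M$ signed rows of the pool on $B$. The functions $1$ and $x_i$, $i\in B$, are orthonormal under this average, and
$$Y_i=2\big\langle x_i\,U((G\setminus B)\cup x)\big\rangle_B .$$
Define
$$u_B(x)=\mathbb E_G\,U((G\setminus B)\cup x)=\sum_{A\subseteq B}\hat u_B(A)\chi_A(x).$$
For $i\in B$, put $Z_i=2\hat u_B(\{i\})$. Then $Z_i=\partial_iF(\mathbf z)$, where $z_l=\frac12$ for $l\in B$ and $z_l=w'$ otherwise.

**Lemma 1.** *We have $\mathbb E\mathbf Y=\mathbb E\mathbf Z=\mathbf g$ and $\mathbb E\|\mathbf Y\|^2\le4K\sigma^2$. Moreover,*
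$$\mathbb E\sum_B\sum_{A\ne\emptyset}\hat u_B(A)^2\le K\sigma^2. \tag{6}$$

*Proof.* Because of the root signs $\xi$, each signed row is uniform on $\{\pm1\}^B$ given all other random choices. Hence $\mathbb E[\mathbf Y\mid\text{labels}]=\mathbf Z$. Given the label of $i$, the variables $z_l$, $l\ne i$, are independent with mean $\alpha/2+(1-\alpha)w'=w$. Multilinearity gives $\mathbb E\mathbf Z=\mathbf g$.

For the block $B$ with any fixed label and for uniform $x$, the coalition $(G\setminus B)\cup x$ contains each player independently with probability $w$. By Bessel's inequality,
$$\sum_{i\in B}Y_i^2\le4\big\langle[U((G\setminus B)\cup x)-F(w\mathbf 1)]^2\big\rangle_B .$$
The right side has expectation at most $4\sigma^2$. Similarly, by Parseval's identity and Jensen's inequality,
$$\sum_{A\neq\emptyset}\hat u_B(A)^2\le\mathbb E_{x,G}[U((G\setminus B)\cup x)-F(w\mathbf 1)]^2,$$
which has expectation at most $\sigma^2$. Sum over the $K$ labels. ∎

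The next lemma shows that a node quickly forgets its ancestors.

**Lemma 2.** *Let $k<j\le J$ and $r=4^{j-k}$. Let $\mathcal F$ be generated by the randomness used to build the node's ancestor at level $j$. Then*
$$\mathbb E\big\|\mathbb E[\mathbf Y\mid\mathcal F]-\mathbf g\big\|^2\le33K\sigma^2/r .$$

*Proof.* Each block of the node is a union of $r$ blocks of the ancestor, which we call sub-blocks. We treat $\mathbf Y-\mathbf Z$ and $\mathbf Z-\mathbf g$ separately.

*The effect of the pools.* Let $\tilde{\mathbf Y}$ be the expectation of $\mathbf Y$ over $G$ and over the signs given to the sub-blocks in passing from level $j$ to level $j-1$. Call a set *even* if it meets every sub-block in an even number of players. Averaging over these signs keeps $\langle\chi_C\rangle_B$ if $C$ is even and annihilates it otherwise. Thus
$$\tilde Y_i-Z_i=2\sum_{A\ne\{i\},\ A\triangle\{i\}\text{ even}}\hat u_B(A)\,\langle\chi_Ax_i\rangle_B .$$
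Every $A$ in this sum meets exactly one sub-block in an odd number of players. Singletons contribute zero, by orthogonality of the pool, so we may assume $|A|\ge3$. Let $\mathcal A_B$ be the family of sets with these two properties.

The factor $\langle\chi_Ax_i\rangle_B$ equals $\chi_{A\triangle\{i\}}(\xi)$ times a quantity not depending on $\xi$. Different terms are therefore orthogonal under the expectation over $\xi$. Bessel's inequality gives $\sum_{i\in B}\langle\chi_Ax_i\rangle_B^2\le1$. Hence
$$\mathbb E\|\tilde{\mathbf Y}-\mathbf Z\|^2\le4\,\mathbb E\sum_B\sum_{A\in\mathcal A_B}\hat u_B(A)^2 .$$

Condition on the node's labels and on the grouping of the ancestor's labels. The coefficients $\hat u_B(A)$ are then fixed, and the members of $B$ lie in independent uniform sub-blocks. Place the members of a set $A$ with $|A|\ge3$ one at a time. To end with one odd sub-block, there must be zero or two odd sub-blocks before the last step. The first case has probability at most $1/r$. In the second case, the last step succeeds with probability $2/r$. So $P(A\in\mathcal A_B)\le3/r$. By (6) and Jensen's inequality,
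$$\mathbb E\big\|\mathbb E[\mathbf Y-\mathbf Z\mid\mathcal F]\big\|^2\le12K\sigma^2/r. \tag{7}$$

*The effect of the labels.* The vector $\mathbf Z$ depends only on the ancestor's labels and on the grouping of its $Kr$ labels into $K$ groups of size $r$. The grouping is uniform and independent of $\mathcal F$. Let $\mathbf Z'$ use an independent grouping. Then
$$\mathbb E\big\|\mathbb E[\mathbf Z\mid\mathcal F]-\mathbf g\big\|^2=\mathbb E[\mathbf Z^\top\mathbf Z']-\|\mathbf g\|^2 .$$

Fix $i$. Condition on its ancestor label and on the two groups $Q,Q'$ containing that label. Put $\omega=|Q\cap Q'|/r-\alpha$. The pairs $(z_l-w,\ z_l'-w)$, $l\ne i$, are independent and centered, and each has covariance $(\frac12-w')^2\alpha\omega$. Write this covariance as $v\rho$. Then $\rho=\lambda\omega$ for a constant $0\le\lambda\le1/(2-\alpha)$. Since $|\omega|\le1-\alpha$, we have $|\rho|\le\frac12$.

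Expanding the multilinear function $\partial_iF$ around $w\mathbf 1$ gives
$$\mathbb E[Z_iZ_i']=\sum_{A\not\ni i}(\partial_{A\cup i}F(w\mathbf 1))^2\,\mathbb E(v\rho)^{|A|}.$$
The law of $\rho$ does not depend on $i$. Summing over $i$ yields
$$\mathbb E[\mathbf Z^\top\mathbf Z']-\|\mathbf g\|^2=\frac1v\sum_{d\ge2}d\,V_d\,\mathbb E\rho^{d-1}.$$

The variable $|Q\cap Q'|-1$ is hypergeometric, with population $Kr-1$, with $r-1$ marked items and with $r-1$ draws. Therefore
$$\mathbb E\omega=\frac{(Kr-r)^2}{r\cdot Kr(Kr-1)}\in\Big[0,\frac1r\Big],\qquad\mathbb E\omega^2\le\frac1{r^2}+\frac1{4r}\le\frac1{2r}.$$
For $d=2$ we get $d\,\mathbb E\rho\le2/r$. For $d\ge3$ we get $d\,|\mathbb E\rho^{d-1}|\le d\,2^{3-d}\,\mathbb E\rho^2\le2/r$. By (1),
$$\mathbb E\big\|\mathbb E[\mathbf Z\mid\mathcal F]-\mathbf g\big\|^2\le\frac{2\sigma^2}{rv}\le\frac{5K\sigma^2}r. \tag{8}$$
Combine (7) and (8), using $(\sqrt{12}+\sqrt5)^2<33$. ∎

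### A.3 Summing Over Nodes

At level $k$, the vector $f(w)\mathbf Y$ has mean $\nu(I_k)^{-1}\int_{I_k}\mathbf g\,d\mu$. By Lemma 1, its total variance is at most $4b^24^k\sigma^2$.

Nodes in different trees are independent. Suppose two nodes at level $k$ have their nearest common ancestor at level $j$. Given $\mathcal F$, they are independent with the same conditional mean. The trace of their cross-covariance is therefore the total variance of this conditional mean. By Lemma 2 and Jensen's inequality in $w$, it is at most $33b^24^k\sigma^2\,4^{k-j}$.

Each node has $2^{j-k-1}$ such relatives. Hence the average over level $k$ has total variance at most
$$\frac{b^24^k\sigma^2}{2^{h-k}}\Big(4+33\sum_{l\ge1}2^{l-1}4^{-l}\Big)\le21\,b^2\sigma^28^k2^{-h}.$$

On $I_k$ we have $4^k\le2/v$, so $8^{k/2}\le(2/v)^{3/4}$. Since $\sqrt{21}\cdot2^{3/4}<8$, the root mean squared error contributed by level $k$ is at most
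$$8b\sigma2^{-h/2}\int_{I_k}v^{-3/4}\,d\nu .$$
Outside $I_1\cup\dots\cup I_h$ we have $v\le4^{-h}$, so $\|\mathbf g(w)\|\le\sigma2^{-h/2}v^{-3/4}$. The omitted part of $\int\mathbf g\,d\mu$ thus satisfies the same bound, with the integral taken over this remaining set. Minkowski's inequality gives a total of at most $8b\sigma\kappa(\nu)2^{-h/2}$. ∎

## B Proofs of Propositions

**Proof of Proposition 1.** Fix $s$, let $k=\min(s,n-s)$, and let $M<2k$ be the least power of two with $M\ge k$. Draw $k$ disjoint ordered pairs $(i_l,i'_l)$ of players uniformly at random. For $t\in[M]$, let $S_t$ contain $i_l$ if $(H_M)_{tl}=1$ and $i'_l$ otherwise. If $s>n/2$, also add all unpaired players. Each $S_t$ is uniform among coalitions of size $s$. Define
$$\mathbf Y=\frac nk\sum_{l=1}^k\Big(\frac1M\sum_t(H_M)_{tl}U(S_t)\Big)(\mathbf e_{i_l}-\mathbf e_{i_l'}).$$
Bessel's inequality gives $\|\mathbf Y\|^2\le2n^2/k^2$.

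Given $S_t=S$, the vector $\sum_l(H_M)_{tl}(\mathbf e_{i_l}-\mathbf e_{i'_l})$ has mean $\frac ks\mathbf 1_S-\frac k{n-s}\mathbf 1_{[n]\setminus S}$, by symmetry. It follows that $\mathbb E\mathbf Y=\boldsymbol\psi_s$.

The recursion of Appendix A.1 builds the paired parts of all $S_t$ with $O(k\log n)$ merges. The unpaired players form at most $2k+1$ intervals of $[n]$. A binary tree of intervals, built once with $O(n)$ merges, supplies their union with $O(k\log n)$ more.

Put $R_s=Tq_s/k$. Make $\lceil R_s\rceil$ independent trials, each of which runs this experiment with probability $R_s/\lceil R_s\rceil$. Let $\hat{\boldsymbol\psi}_s$ be the sum of the outputs divided by $R_s$. It is unbiased, with total variance at most $2n^2/(kTq_s)$. Doing this independently for all $s$ has the stated expected cost and does not depend on $\mathbf m$.

Return $\sum_sa_s\hat{\boldsymbol\psi}_s$. We have $1/k\le n/(s(n-s))$ and, by convexity, $a_s^2\le((n-s)m_s^2+sm_{s+1}^2)/n$. Thus the mean squared error is at most
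$$\sum_s\frac{2n^3a_s^2}{s(n-s)Tq_s}\le\frac{2nD(\mathbf m,\mathbf q)}T. \qquad∎$$

**Proof of Proposition 2.** Fix $s$. The coefficients of $y_s$ in (5) sum to $1$ over $t\le s$ when $s\ge1$. They sum to $-1$ over $t>s$ when $s<n$.

The position $t$ of player $i$ is uniform. Given $t$, the prefix of size $s$ is uniform among coalitions containing $i$ if $t\le s$, and among those avoiding $i$ otherwise. Hence
$$\mathbb EY_i=\frac1n\sum_{s=1}^n\mathbb E_s[U\mid i\in S]-\frac1n\sum_{s=0}^{n-1}\mathbb E_s[U\mid i\notin S],$$
which is the Shapley value.

We use two classical inequalities (Hardy, Littlewood and Pólya, 1952). The Hilbert matrix $(1/(s-t+\frac12))_{s,t\in\mathbb Z}$ has operator norm $\pi$. The dual Hardy operator $x\mapsto(\sum_{s\ge t}x_s/s)_{t\ge1}$ has norm $2$.

The first term of (5) therefore has norm at most $\pi\sqrt{n+1}/L_n$. Also $L_n-L_s\le\log(n/s)$, and
$$\sum_{s=1}^n\log^2(n/s)\le n\int_0^1\log^2x\,dx=2n.$$
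So the second term has norm at most $2\sqrt{2n}/L_n$. Reversing the indices gives the same bound for the third. Finally, $\pi+4\sqrt2<9$. ∎

**Proof of Proposition 3.** Fix $s$ and put $k=k(s)=\min(s,n-s)$. Place the players on the cycle $\mathbb Z_n$ by a uniform bijection $\pi$. Let $y_t$ be the utility of the players at positions $t-s+1,\dots,t$. All these windows can be built with at most $3n$ updates. Set
$$Y^{(s)}_{\pi(t)}=\frac1{L_k}\sum_{l=1}^k\frac{y_{t+l-1}-y_{t-l}}{l-\frac12}.$$
For $l\le k$, the window ending at $t+l-1$ contains position $t$, and the window ending at $t-l$ does not. Thus $\mathbb E\mathbf Y^{(s)}=\boldsymbol\psi_s$.

The sum is a cyclic convolution whose Fourier multiplier at frequency $2x$ has modulus
$$4\Big|\sum_{l\le k}\frac{\sin((2l-1)x)}{2l-1}\Big|.$$
These partial sums of the square wave are bounded uniformly in $k$ and $x$. Parseval's identity gives $\|\mathbf Y^{(s)}\|^2=O(n/L_k^2)$.

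Output $\mathbf Y^{(s)}$ with probability $a_s$, and output $\mathbf 0$ with the remaining probability. This is unbiased for $\Pi\boldsymbol\phi$, with second moment $O(n\sum_sa_s/L_{k(s)}^2)$.

By Markov's inequality, $\mu\{\min(w,1-w)\le n^{-1/4}\}\le\kappa(\mu)n^{-3/16}$. For all other $w$, Chebyshev's inequality shows that the size in (4) has $k(s)\le\sqrt n$ with probability $O(n^{-1/2})$. Therefore $\sum_sa_s/L_{k(s)}^2=O(1/\log^2n)$.

It remains to estimate $c\mathbf 1$ in (3). Direct substitution gives
$$m_s-m_{s+1}=\int P(\mathrm{Bin}(n,w)=s)\,\frac{s-nw}{nw(1-w)}\,d\mu(w).$$
Hence
$$\Lambda:=\sum_s|m_s-m_{s+1}|\le\int(nw(1-w))^{-1/2}d\mu\le\kappa(\mu)/\sqrt n.$$
Draw $s$ with probability $|m_s-m_{s+1}|/\Lambda$, and build a uniform $S$ of that size with at most $n$ insertions. The vector $\Lambda\,\mathrm{sign}(m_s-m_{s+1})U(S)\mathbf 1$ is unbiased for $c\mathbf 1$ and has norm at most $\kappa(\mu)$. Add it to the previous output. ∎

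## C Proof of Theorem 2

For the upper bounds, make the mean squared error at most $\epsilon^2/6$ and stop if the cost exceeds six times its expectation. By Markov's inequality, the failure probability is at most $1/3$. In the merge model, use Theorem 1 with $\nu=\mu$. In the scratch model, build each of its $O(n/\epsilon^2)$ evaluated coalitions separately. In the update model, average $O(n/(\epsilon^2\log^2n))$ independent copies from Proposition 3.

The rest of this appendix proves the lower bounds. Constants may depend on $\mu$ and $\gamma$.

### C.1 Reduction to an Information Matrix

Choose $\zeta\in(0,\frac14)$ with $\mu([2\zeta,1-2\zeta])>\frac12$, and let $\mathcal M=\{s:\zeta n\le s\le(1-\zeta)n\}$. By (4), $\sum_{s\in\mathcal M}a_s\ge\frac12$ for large $n$. Put
$$\tau=36\epsilon,\qquad\lambda_0=\frac{(2\gamma+2)\log n}{\zeta n}.$$
We may assume $\tau\le1$ and $\lambda_0<1$.

Call a positive definite kernel $\mathcal K$ on coalitions *admissible* if
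$$\mathcal K(S,S)=1\quad\text{and}\quad0\le\mathcal K(S,S')\le e^{-\lambda_0|S\triangle S'|}.$$
For a family $\mathcal Q$ of coalitions, let $X_{\mathcal Q}$ have rows $\mathbf 1_S^\top$ for $S\in\mathcal Q$, and let $\mathcal K_{\mathcal Q}$ be the corresponding kernel matrix. Define
$$\mathcal I(\mathcal Q)=X_{\mathcal Q}^\top\mathcal K_{\mathcal Q}^{-1}X_{\mathcal Q}.$$

**Lemma 3.** *Suppose that, in one of the three models, an estimator of cost $W$ achieves an $(\epsilon,1/3)$-approximation for every $U$. Then for every admissible $\mathcal K$, there is a family $\mathcal Q$ that can be held at cost at most $W$ and for which $\mathcal I(\mathcal Q)$ has more than $n/2$ eigenvalues above $n/\tau^2$. In particular,*
$$\operatorname{tr}\mathcal I(\mathcal Q)\ge\frac{n^2}{2\tau^2}. \tag{9}$$

*Proof.* Let $\boldsymbol\theta\sim N(\mathbf 0,\frac{\tau^2}nI)$, and let $\Gamma$ be an independent centered Gaussian field with covariance $\mathcal K$. Put $\ell(S)=\boldsymbol\theta^\top\mathbf 1_S$ and
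$$U(S)=\begin{cases}\sin(\ell(S)+\Gamma(S))&\text{if }s\in\mathcal M,\\0&\text{otherwise.}\end{cases}$$

*The value determines the signal.* For $s\in\mathcal M$ we have $\mathbb E_\Gamma U(S)=e^{-1/2}\sin\ell(S)$. Under $\mathbb E_s$, the covariance of $\mathbf 1_S$ is $\frac{s(n-s)}{n(n-1)}\Pi$. By (2), it follows that $\boldsymbol\psi_s(\ell)=\frac n{n-1}\Pi\boldsymbol\theta$. It also follows that $\|\boldsymbol\psi_s(V)\|^2=O(\mathbb E_sV^2)$ for every function $V$ and every $s\in\mathcal M$. We can therefore write
$$\Pi\boldsymbol\phi=c_0\Pi\boldsymbol\theta+\mathbf r_1+\mathbf r_2,\qquad c_0=e^{-1/2}\frac n{n-1}\sum_{s\in\mathcal M}a_s\ge\frac14,$$
where
$$\mathbf r_1=e^{-1/2}\sum_{s\in\mathcal M}a_s\boldsymbol\psi_s(\sin\ell-\ell),\qquad\mathbf r_2=\sum_{s\in\mathcal M}a_s\boldsymbol\psi_s(U-\mathbb E_\Gamma U).$$

Since $|\sin x-x|\le|x|^3/6$ and $\ell(S)$ is Gaussian with variance at most $\tau^2$, we have $\mathbb E\|\mathbf r_1\|^2=O(\tau^6)$. For small enough $\epsilon_0$, this gives $P(\|\mathbf r_1\|>\epsilon)\le\frac1{10}$.

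For standard Gaussians $g,g'$ with correlation $\rho\in[0,1]$,
$$\mathrm{Cov}(\sin(x+g),\sin(y+g'))=\frac{(e^\rho-1)\cos(x-y)+(1-e^{-\rho})\cos(x+y)}{2e}.$$
Its absolute value is at most $\rho$. By (2) and convexity,
$$\mathbb E\|\mathbf r_2\|^2=O\Big(n\max_{s\in\mathcal M}\mathbb E\,\mathcal K(S,S')\Big),$$
where $S,S'$ are independent uniform coalitions of size $s$.

Their distance has mean $2s(n-s)/n\ge\frac32\zeta n$. By Hoeffding's inequality for sampling without replacement, it is below $\zeta n$ with probability at most $e^{-\zeta^2n/8}$. Admissibility now gives $\mathbb E\|\mathbf r_2\|^2=O(n^{-2\gamma-1})=o(\epsilon^2)$.

If the estimator succeeds and both remainders have norm at most $\epsilon$, then
$$\|\Pi\hat{\boldsymbol\phi}/c_0-\Pi\boldsymbol\theta\|\le12\epsilon=\tau/3. \tag{10}$$
Thus (10) has probability at least $\frac23-\frac1{10}-o(1)$.

*Little information leaves the signal undetermined.* Fix the estimator's random seed. Reveal $\ell(S)+\Gamma(S)$ for every coalition it holds; this determines everything it observes. Each new coalition is a function of the earlier observations. So the likelihood of a transcript with final family $\mathcal Q$ is the $N(X_{\mathcal Q}\boldsymbol\theta,\mathcal K_{\mathcal Q})$ density of the revealed values. The posterior of $\boldsymbol\theta$ is therefore Gaussian with precision $\frac n{\tau^2}I+\mathcal I(\mathcal Q)$.

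Suppose the conclusion of the lemma fails. Then, for every transcript, there is a subspace of $\mathbf 1^\perp$ of dimension at least $n/2-1$ in which every direction has posterior variance at least $\tau^2/(2n)$. A Gaussian measure gives the most mass to a ball when the ball is centered at the mean. The posterior probability of (10) is thus at most
$$P\big(\chi^2_{\lceil n/2\rceil-1}\le2n/9\big)=o(1).$$
Averaging over transcripts and seeds gives a contradiction. ∎

### C.2 The Scratch and Merge Models

Take $\mathcal K$ to be the identity, so that $\mathcal I(\mathcal Q)=\sum_{S\in\mathcal Q}\mathbf 1_S\mathbf 1_S^\top$.

In the scratch model, $\operatorname{tr}\mathcal I=\sum_{S\in\mathcal Q}s\le W$. By (9), $W=\Omega(n^2/\epsilon^2)$.

In the merge model, $\operatorname{tr}\mathcal I\le n(W+1)$, so $W=\Omega(n/\epsilon^2)$. Moreover, $\mathcal I$ is initially the identity. A merge adds $\mathbf y\mathbf y^\top$, where $\mathbf y=\mathbf x\pm\mathbf x'$ for two earlier rows. Every earlier row satisfies $\mathbf x\mathbf x^\top\preceq\mathcal I$, and hence $\mathbf x^\top\mathcal I^{-1}\mathbf x\le1$. The merge therefore multiplies the determinant by
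$$1+\mathbf y^\top\mathcal I^{-1}\mathbf y\le5.$$
All eigenvalues are at least $1$, so Lemma 3 gives $n^{n/2}\le\det\mathcal I\le5^W$. Thus $W=\Omega(n\log n)$ as well.

### C.3 The Update Model

Identify coalitions with points of $\{0,1\}^n$. A family held at cost $W$ is connected in the hypercube and has at most $W+1$ points.

Let $N=\lceil\log(1/\lambda_0)\rceil$. Draw $u$ uniformly from $[0,1]$, and set $t_j=\lambda_0e^{j+u}$ for $0\le j\le N$ and $t_{N+1}=\infty$. Then $1\le t_N\le e^2$.

Give the coordinates independent exponential clocks $E_1,\dots,E_n$ of rate one. Write $x\sim_ty$ if $x_i=y_i$ whenever $E_i\le t$. Define
$$\mathcal K(x,y)=\frac1{N+2}\sum_{j=0}^{N+1}P(x\sim_{t_j}y).$$
This is an average of kernels of equivalence relations, and the last of them is the identity. So it is positive definite. Since $P(x\sim_ty)=e^{-t\|x-y\|^2}$ and $t_j\ge\lambda_0$, it is admissible.

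**Lemma 4.** *For this kernel and every connected family $\mathcal Q$ with $T$ points,*
$$\operatorname{tr}\mathcal I(\mathcal Q)\le(N+2)\big[(N+2)n+e\lambda_0nT+4eT(2\log T+e^2)\big].$$

*Proof.* Call the classes of $\sim_t$ within $\mathcal Q$ the *cells* at time $t$. They are refined as $t$ grows. Let $\bar y_t$ be the mean of the cell containing $y$, so that $\bar y_\infty=y$. For a cell $C$ at time $t_j$ and any $y\in C$, put
$$\mathbf b_0(C)=\bar y_{t_0},\qquad\mathbf b_j(C)=\bar y_{t_j}-\bar y_{t_{j-1}}\quad(j\ge1).$$
These vectors do not depend on the choice of $y$, and each has squared norm at most $n$. Every $y\in\mathcal Q$ is the sum of the vectors attached to its $N+2$ cells.

*Step 1: Bounding the trace by the cell vectors.* Fix a coordinate $i$. For $\boldsymbol\eta\in\mathbb R^{\mathcal Q}$, write $\eta(C)=\sum_{y\in C}\eta_y$. By the Cauchy–Schwarz inequality,
$$\sum_y\eta_yy_i=\mathbb E\sum_{j,C}b_j(C)_i\,\eta(C)\le\Big(\mathbb E\sum_{j,C}b_j(C)_i^2\Big)^{1/2}\big((N+2)\,\boldsymbol\eta^\top\mathcal K_{\mathcal Q}\boldsymbol\eta\big)^{1/2}.$$
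Take $\boldsymbol\eta=\mathcal K_{\mathcal Q}^{-1}X_{\mathcal Q}\mathbf e_i$. Both the left side and $\boldsymbol\eta^\top\mathcal K_{\mathcal Q}\boldsymbol\eta$ then equal $\mathcal I_{ii}$. Rearranging and summing over $i$ gives
$$\operatorname{tr}\mathcal I\le(N+2)\,\mathbb E\sum_{j,C}\|\mathbf b_j(C)\|^2. \tag{11}$$

*Step 2: Charging cells to edges.* Fix a rooted spanning tree of $\mathcal Q$. For a non-root $y$, let $i(y)$ be the coordinate in which $y$ differs from its parent. Charge each cell to one of its points of least depth. If a cell at time $t$ is charged to a non-root $y$, then the parent of $y$ lies outside the cell. Hence $E_{i(y)}\le t$.

In particular, the expected number of cells at time $t_0$ is at most $1+e\lambda_0T$. These cells, together with all later cells charged to the root, contribute at most $(N+2)n+e\lambda_0nT$ to the expectation in (11).

Now fix a non-root $y$ and write $i=i(y)$. Let $\Delta_t$ be the average Hamming distance from $y$ to the points of its cell at time $t$. By Jensen's inequality, $\|y-\bar y_t\|^2\le\Delta_t$. Also $\Delta_\infty=0$. The total charge to $y$ from the indices $j\ge1$ is at most
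$$\sum_{j=1}^{N+1}\mathbb 1[E_i\le t_j]\,(2\Delta_{t_j}+2\Delta_{t_{j-1}})\le4\sum_{j=0}^N\mathbb 1[E_i\le t_{j+1}]\,\Delta_{t_j}.$$

Let $\Delta_t^+$ and $\Delta_t^-$ be the values of $\Delta_t$ when $E_i$ is replaced by $0$ and by $\infty$, respectively. Both are independent of $E_i$, and $\Delta_t\le\Delta_t^++\Delta_t^-$. Given $u$, we have $P(E_i\le t_{j+1})\le et_j$ for every $j\le N$; for $j=N$ this follows from $t_N\ge1$. Averaging over $u$ and using $dt_j=t_j\,du$, the expected charge to $y$ is at most
$$4e\int_0^{e^2}\mathbb E[\Delta_t^++\Delta_t^-]\,dt. \tag{12}$$

*Step 3: Pinning.* Consider either of the two modified processes. Let $n_t\in[1,T]$ be the size of the cell of $y$. Let $\beta_l(t)<1$ be the fraction of that cell that differs from $y$ in coordinate $l$.

When a clock $l\ne i$ rings, $n_t$ is multiplied by $1-\beta_l(t)$, and afterwards $\beta_l$ is zero. Each clock rings at rate one, so
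$$\frac d{dt}\,\mathbb E\log n_t=\mathbb E\sum_{l\ne i}\log(1-\beta_l(t))\le-\mathbb E\sum_{l\ne i}\beta_l(t).$$
Consequently,
$$\int_0^\infty\mathbb E\sum_{l\ne i}\beta_l(t)\,dt\le\log T.$$
The average distance from $y$ to its cell is $\sum_l\beta_l(t)$. Coordinate $i$ contributes $0$ to $\Delta_t^+$ and at most $1$ to $\Delta_t^-$. Hence (12) is at most $4e(2\log T+e^2)$. Sum over $y$ and substitute into (11). ∎

To finish, take the family given by Lemma 3, which has $T\le W+1$ points. If $T>n^{2\gamma+2}$, then $W+1>n^2/\epsilon^2$ and the bound holds. Otherwise, $N$, $\lambda_0n$ and $\log T$ are all $O(\log n)$. Lemma 4 and (9) then give
$$\frac{n^2}{2\tau^2}\le\operatorname{tr}\mathcal I(\mathcal Q)=O\big((n+W)\log^2n\big).$$
Therefore $W=\Omega(n^2/(\epsilon^2\log^2n))$, which completes the proof of Theorem 2. ∎
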